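# A Short Proof that a Terminating Entity-Resolution Chase Yields a Universal Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Fagin, Kolaitis, Lembo, Popa, and Scafoglieri (2023) interpret tuple-generating dependencies (tgds) and equality-generating dependencies (egds) over instances whose facts hold classes of entities and sets of values. Their main theorem states that every terminating run of their chase ends in a universal solution. We give a short, self-contained proof for arbitrary tgds and egds. We regard databases, conjunctions, and instances as tables of sets, and use morphisms that act on rows as well as on terms. Assignments, homomorphisms, and satisfaction of the database become special cases of this one notion, which is closed under composition. The theorem then follows from a single induction with two cases, and the characterization of the certain answers to conjunctive queries takes a few lines. We read two clauses of the original definitions occurrence by occurrence, and show that the theorem fails under the alternative readings.

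## 1 Introduction

Entity resolution asks which records in a data set describe the same object. In the framework of Fagin et al. (2023), henceforth FKLPS, this is decided by the rules of a knowledge base (KB). An egd on entities merges two equivalence classes wherever they occur. An egd on values gathers conflicting values into a set, but only in the facts that the rule matches. Two sets of values join when they intersect.

For example, take the database $\{\mathit{Tel}(\mathbf a,1),\mathit{Tel}(\mathbf b,1),\mathit{Tel}(\mathbf b,2)\}$, where $\mathbf a,\mathbf b$ are entities and $1,2$ are phone numbers, and the rules

$$
\begin{array}{ll}
(r_1)& \mathit{Tel}(p,u)\wedge \mathit{Tel}(p',u)\to p=p'\\
(r_2)& \mathit{Tel}(p,u)\wedge \mathit{Tel}(p,u')\to u=u'\\
(r_3)& \mathit{Tel}(p,u)\to\exists k\,\mathit{Carrier}(k,u).
\end{array}
$$

Applying the rules in this order, the chase stops with the facts $\mathit{Tel}(\{\mathbf a,\mathbf b\},\{1,2\})$ and $\mathit{Carrier}(\{\bot\},\{1,2\})$, where $\bot$ is a null. The main theorem of FKLPS says that such a result is always a *universal solution*: it satisfies the KB and maps homomorphically into every other solution.

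For the classical chase, universality is proved by composing the assignment that triggers a rule with a homomorphism into a given solution (Fagin et al. 2005). FKLPS point out that this composition is not directly available in their setting. In our example, an assignment to the initial facts may send $u$ to $\{1\}$. Every homomorphism fixes this set, yet no solution has it in a $\mathit{Tel}$-fact. They therefore construct a new assignment by hand for each of the three kinds of rules, and once more for queries.

We remove this obstacle by recording slightly more information. A homomorphism moves terms, and we let it also record where each fact goes. An assignment moves atoms, and we let it also record, for each variable, a term that witnesses the join. The two notions then coincide, and composition is immediate. This has three consequences.

- The four constructions of assignments are replaced by a one-line composition law, valid for conjunctions of every shape.
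- The main theorem (Theorem 2) needs one induction with two cases. The tgd case does not distinguish entities from values, and the two kinds of egds are treated together. No equivalence relations have to be constructed along the chase.
- The same law shows that any universal solution yields the certain answers to conjunctive queries (Theorem 1).

Section 2 fixes notation. Section 3 recalls the framework and introduces morphisms. Sections 4 and 5 prove the two theorems, independently of each other. Section 6 discusses earlier work, and Section 7 concludes. The Appendix justifies our reading of two clauses of FKLPS, which concern repeated values and the value-egd step.

## 2 Basic Notions

**Terms and atoms.** There are two *types*, entity and value. Each type has its own countably infinite sets of *constants*, *nulls*, and *variables*, and all of these are *terms*. The constants of the two types are called *entities* and *values*. Every argument of a predicate has a type. An *atom* $P(t_1,\dots,t_n)$ has constants or variables of the appropriate types as arguments. A *conjunction* is a finite list of atoms.

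**Tables.** A *row* is an expression $P(T_1,\dots,T_n)$, where $T_i$ is a non-empty set of terms of the type of the $i$-th argument of $P$. A *table* is a finite or infinite family of rows, with repetitions allowed. A *cell* of a table $A$ is a pair $c=(f,i)$ of a row and an argument position. Its *content* $A[c]$ is the $i$-th set of $f$. A map $g$ that sends rows to rows with the same predicate also acts on cells, by $gc=(gf,i)$.

We regard a conjunction, or a set of atoms, as a table by replacing each term $t$ with $\{t\}$. Its cells with content $\{t\}$ are the *occurrences* of $t$.

A tuple of sets $\mathbf T$ is *dominated* by $\mathbf T'$, written $\mathbf T\le\mathbf T'$, if $T_i\subseteq T_i'$ for all $i$. The same terminology applies to rows with a common predicate. Functions on terms are applied to sets and tuples of sets elementwise.

## 3 Framework

We first state the definitions of FKLPS in this notation.

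**Syntax.** A *KB* $\mathcal K=(\mathcal T,\mathbf D)$ consists of a finite set $\mathcal T$ of tgds and egds and a finite set $\mathbf D$ of variable-free atoms.

A *tgd* has the form $\phi\to\exists\mathbf y\,\psi$, where the *body* $\phi$ and the *head* $\psi$ are conjunctions and $\psi$ has no constants. A variable of $\psi$ is a *frontier* variable if it occurs in $\phi$. Otherwise it belongs to $\mathbf y$ and is *existential*.

An *egd* has the form $\phi\to y=z$, where $y$ and $z$ are distinct variables of the body $\phi$ with the same type. It is an *entity-egd* or a *value-egd* according to that type.

FKLPS also allow built-in predicates, whose relevant true atoms they include in $\mathbf D$. These need no separate treatment here.

**Semantics.** An *instance* for $\mathcal K$ is a set of rows, called *facts*, formed from nulls and from the predicates and constants of $\mathcal K$, such that

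> **(E)** any two cells of entity type have equal or disjoint contents.

Equivalently, these contents are the classes of an equivalence relation on their union.

**Definition 1.** An *assignment* $\mu$ from a conjunction $\phi$ to an instance $\mathcal I$ sends each atom of $\phi$ to a fact of $\mathcal I$ with the same predicate, so that:

1. $t\in\mathcal I[\mu c]$ for every occurrence $c$ of a constant $t$;
2. the sets $\mathcal I[\mu c]$, for $c$ ranging over the occurrences of any one value-variable, have a common element;
3. the sets $\mathcal I[\mu c]$, for $c$ ranging over the occurrences of any one entity-variable, are equal.

For a variable $x$ of either type, we put

$$\mu[x]=\bigcap\{\mathcal I[\mu c]\mid c\text{ is an occurrence of }x\}.$$

The "set-variables" of FKLPS are our occurrences of value-variables. Condition 1 treats each occurrence of a value separately, which is the first of the two readings discussed in the Appendix.

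**Definition 2.** Let $\mu$ be an assignment from the body of a rule $r$ to $\mathcal I$.

- If $r$ is a tgd, then $r$ *holds at* $\mu$ if there is an assignment $\nu$ from its head to $\mathcal I$ with $\mu[x]\subseteq\nu[x]$ for every frontier variable $x$.
- If $r$ is an egd $\phi\to y=z$, the *equated cells of* $\mu$ are the cells $\mu c$ with $c$ an occurrence of $y$ or $z$. The egd *holds at* $\mu$ if these cells all have the same content.

The instance $\mathcal I$ *satisfies* $r$ if $r$ holds at every such $\mu$. It *satisfies* $\mathbf D$ if every row of $\mathbf D$ is dominated by a fact of $\mathcal I$. It is a *solution* for $\mathcal K$ if it satisfies $\mathbf D$ and every rule of $\mathcal T$.

For a frontier entity-variable, FKLPS require $\mu[x]=\nu[x]$, which by (E) is equivalent to the inclusion above. For an entity-egd, the condition above amounts to their $\mu[y]=\mu[z]$.

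**Universal solutions.** A *homomorphism* from an instance $\mathcal I$ to an instance $\mathcal J$ is a type-preserving function $h$ from the terms of $\mathcal I$ to those of $\mathcal J$ that fixes constants, such that for every fact $P(\mathbf T)$ of $\mathcal I$, some fact of $\mathcal J$ dominates $P(h(\mathbf T))$. A solution is *universal* if it has a homomorphism to every solution.

**Morphisms.** The next definition is the only tool that we add.

**Definition 3.** Let $A$ and $B$ be tables. A *morphism* $h:A\to B$ has two parts. Its *term part* sends the terms of $A$ to terms of $B$ and fixes constants. Its *row part* sends each row of $A$ to a row of $B$ with the same predicate. They must satisfy

$$h(A[c])\subseteq B[hc]\qquad\text{for every cell $c$ of $A$.}\tag{1}$$

Morphisms $g:A\to B$ and $h:B\to C$ compose, part by part, to a morphism $hg:A\to C$, because

$$h(g(A[c]))\subseteq h(B[gc])\subseteq C[hgc].$$

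**Proposition 1.** *Let $\mathcal I,\mathcal J$ be instances and let $\phi$ be a conjunction.*

*(a) The homomorphisms from $\mathcal I$ to $\mathcal J$ are the term parts of the morphisms $\mathcal I\to\mathcal J$.*

*(b) $\mathcal I$ satisfies $\mathbf D$ if and only if there is a morphism $\mathbf D\to\mathcal I$.*

*(c) The assignments from $\phi$ to $\mathcal I$ are the row parts of the morphisms $\phi\to\mathcal I$.*

*Proof.* Condition (1) says that the row part selects, for each row $P(\mathbf T)$, a row dominating $P(h(\mathbf T))$. It also forces types to be preserved, since $c$ and $hc$ have the same type. This gives (a), and it gives (b) because all terms of $\mathbf D$ are constants.

For $\mu:\phi\to\mathcal I$, condition (1) says that $\mu(t)\in\mathcal I[\mu c]$ for every occurrence $c$ of every term $t$. This implies Conditions 1 and 2 of Definition 1. It implies Condition 3 as well, since classes that share the element $\mu(x)$ coincide by (E). Conversely, an assignment becomes a morphism once we fix the constants and pick any $\mu(x)\in\mu[x]$ for each variable $x$. ∎

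From now on we treat assignments and homomorphisms as morphisms. In particular, if $\mu:\phi\to\mathcal I$ and $h:\mathcal I\to\mathcal J$, then $h\mu$ is an assignment from $\phi$ to $\mathcal J$. Moreover, every variable $x$ of $\phi$ satisfies

$$\mu(x)\in\mu[x]\qquad\text{and}\qquad h(\mu[x])\subseteq(h\mu)[x].\tag{2}$$

The inclusion holds because, by (1), a term lying in each $\mathcal I[\mu c]$ is sent into each $\mathcal J[h\mu c]$.

## 4 Query Answering

A *conjunctive query* (CQ) is a formula $q(\mathbf x)=\exists\mathbf y\,\phi$, where $\phi$ is a conjunction and $\mathbf x=x_1,\dots,x_n$ are the free variables. Its set of *answers* $q^{\mathcal I}$ on an instance $\mathcal I$ consists of the tuples $\mu[\mathbf x]=\langle\mu[x_1],\dots,\mu[x_n]\rangle$ for $\mu:\phi\to\mathcal I$.

A tuple is *null-free* if its components are non-empty sets of constants. We say that $\mathcal I$ *covers* a null-free tuple if some member of $q^{\mathcal I}$ dominates it. The set $\mathit{cert}(q,\mathcal K)$ of *certain answers* consists of the maximal tuples, under $\le$, among those covered by every solution.

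Let $q^{\mathcal I}{\downarrow}$ be obtained from $q^{\mathcal I}$ by deleting all nulls and then discarding the tuples with an empty component. Let $q^{\mathcal I}{\downarrow}^\rho$ be the set of its maximal elements.

**Theorem 1** (FKLPS, Theorem 1). *For every CQ $q$ and every universal solution $\mathcal U$ for a KB $\mathcal K$, we have $\mathit{cert}(q,\mathcal K)=q^{\mathcal U}{\downarrow}^\rho$.*

*Proof.* Suppose that $\mathcal U$ covers $\mathbf T$, say $\mathbf T\le\mu[\mathbf x]$. Given a solution $\mathcal J$, take $h:\mathcal U\to\mathcal J$. Since $h$ fixes constants, (2) gives

$$\mathbf T=h(\mathbf T)\le(h\mu)[\mathbf x]\in q^{\mathcal J}.$$

As $\mathcal U$ is itself a solution, the tuples covered by every solution are exactly those covered by $\mathcal U$. These form the downward closure of $q^{\mathcal U}{\downarrow}$ among the null-free tuples. Finally, a subset of a partial order has the same maximal elements as its downward closure. ∎

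## 5 Computing a Universal Solution

We now recall the chase of FKLPS.

**Definition 4.** A rule $r$ is *applicable* to an instance $\mathcal I$ with an assignment $\mu$ from its body if $r$ does not hold at $\mu$. The corresponding *chase step* produces a set of facts $\mathcal I'$ as follows.

- **(tgd)** Put $\theta(x)=\mu[x]$ for each frontier variable $x$. Put $\theta(y)=\{\bot_y\}$ for each existential variable $y$, where the $\bot_y$ are distinct nulls of the appropriate types that do not occur in $\mathcal I$. For each head atom $P(w_1,\dots,w_n)$, add the fact $P(\theta(w_1),\dots,\theta(w_n))$.
- **(egd)** Let $W$ be the union of the contents of the equated cells of $\mu$. For a value-egd, overwrite the equated cells with $W$. For an entity-egd, overwrite with $W$ every cell that has the same content as some equated cell.

A *finite chase* of $\mathcal K$ is a sequence $\mathcal I_0,\dots,\mathcal I_m$ such that $\mathcal I_0$ is the table $\mathbf D$, each $\mathcal I_{i+1}$ arises from $\mathcal I_i$ by a chase step with a rule of $\mathcal T$, and no rule of $\mathcal T$ is applicable to $\mathcal I_m$. Its *result* is $\mathcal I_m$.

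FKLPS apply a value-egd when some occurrence of $y$ and some occurrence of $z$ receive different sets. Since both variables occur in the body, this is the condition above. That a value-egd overwrites only the equated cells is the second reading discussed in the Appendix.

Every $\mathcal I_i$ is an instance. Indeed, the steps create no empty sets and no new constants, and (E) holds for $\mathbf D$, whose contents are singletons. A tgd step puts only existing classes and fresh singletons into entity cells. An entity-egd step replaces two classes by their union everywhere. A value-egd step changes no entity cell.

**Theorem 2** (FKLPS, Theorem 2). *The result of every finite chase of a KB $\mathcal K$ is a universal solution for $\mathcal K$.*

*Proof.* Let $\mathcal I_0,\dots,\mathcal I_m$ be a finite chase. The instance $\mathcal I_m$ satisfies every rule, since none is applicable. It satisfies $\mathbf D=\mathcal I_0$, since steps only add facts and enlarge contents. Hence it is a solution.

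Let $\mathcal J$ be any solution. By Proposition 1(a), it suffices to find a morphism $\mathcal I_i\to\mathcal J$ for each $i$, which we do by induction. Proposition 1(b) gives one for $i=0$. Now let $h:\mathcal I\to\mathcal J$ be a morphism, and let $\mathcal I'$ arise from $\mathcal I$ by applying $r$ with $\mu$. Since $\mathcal J$ is a solution, $r$ holds at the assignment $h\mu$.

*Case of a tgd.* There is a morphism $\nu$ from the head to $\mathcal J$ with $(h\mu)[x]\subseteq\nu[x]$ for every frontier variable $x$. Extend $h$ to the fresh nulls by $h(\bot_y)=\nu(y)$. Then

$$h(\theta(w))\subseteq\nu[w]\qquad\text{for every variable $w$ of the head,}$$

by the first half of (2) if $w$ is existential, and by the second half if $w$ is a frontier variable. For each new fact, choose a head atom $a=P(w_1,\dots,w_n)$ that produced it, and send the fact to $\nu a$. Its $j$-th cell satisfies (1), because $h(\theta(w_j))\subseteq\nu[w_j]\subseteq\mathcal J[(\nu a,j)]$. The old facts keep their images, so we have a morphism $\mathcal I'\to\mathcal J$.

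*Case of an egd.* The morphism $h$ sends the equated cells of $\mu$ to the equated cells of $h\mu$, and the latter all have the same content $U$. Thus $h(W)\subseteq U$ by (1).

In fact, $\mathcal J[hd]=U$ for every overwritten cell $d$. For if $d$ is not itself an equated cell, then it is an entity cell with $\mathcal I[d]=\mathcal I[c]$ for some equated cell $c$. The classes $\mathcal J[hd]$ and $\mathcal J[hc]=U$ then both contain the non-empty set $h(\mathcal I[c])$, so they coincide by (E).

Hence (1) remains true after the overwriting, with $h$ unchanged. If several facts have become identical, we keep the image of any one of them. This gives a morphism $\mathcal I'\to\mathcal J$. ∎

**Example 1.** The KB of the Introduction has the solution

$$\mathcal J=\{\mathit{Tel}(\{\mathbf a,\mathbf b\},\{1,2,n\}),\ \mathit{Carrier}(\{\bot'\},\{1,2,n\})\},$$

where $n$ and $\bot'$ are nulls. The initial morphism sends all three rows of the database to the first fact. The steps for $r_1$ and $r_2$ write the sets $\{\mathbf a,\mathbf b\}$ and $\{1,2\}$, which still fit into the cells of that fact. At the step for $r_3$, we put $h(\bot)=\bot'$ and send the new fact to the second fact of $\mathcal J$. ∎

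Together, Theorems 1 and 2 give $\mathit{cert}(q,\mathcal K)=q^{\mathcal I_m}{\downarrow}^\rho$ for every CQ $q$ and every finite chase $\mathcal I_0,\dots,\mathcal I_m$ of $\mathcal K$.

## 6 Related Work

The framework and both theorems are due to FKLPS. Their proof of Theorem 2 goes through four auxiliary statements. Proposition 3 constructs the equivalence relation after each step, Proposition 4 compares the instances along a chase sequence, Lemma 1 shows that the result is a solution, and Lemma 2 extends a homomorphism across a step. Most of the work lies in Lemma 2, which builds an assignment separately for each kind of rule, in each case on a rule of a representative shape. Their Proposition 1 repeats the construction for queries. Here, each of these assignments is the composite $h\mu$. The row part of $h$ also fixes the target of a fact before that fact is rewritten, so a dominating fact need not be found afterwards.

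Scafoglieri (2026) applies the framework to ontology-based data access and recalls both theorems from FKLPS. That paper also describes an assignment as sending atoms to facts, as in Definition 1. We know of no earlier proof of Theorem 2 other than the original one.

The plan of maintaining a map into a fixed solution along the chase is classical (Beeri and Vardi 1984; Fagin et al. 2005, Lemma 3.4), and FKLPS follow it too. Regarding a conjunction as a database goes back to Chandra and Merlin (1977). Maps that act on rows are standard in categorical treatments of databases, which express dependencies and the chase through morphisms (Spivak 2012; Meyers, Spivak, and Wisnesky 2022). Our contribution is the observation that, with the inclusion (1), this point of view captures the set-valued semantics of FKLPS exactly.

Reasoning with tuple identifiers and cells is common in data cleaning (Bertossi, Kolahi, and Lakshmanan 2013; Geerts et al. 2013). Closest to our treatment is LACE⁺ (Bienvenu et al. 2023), which evaluates joins on objects and on values by one intersection condition, and in which global merges can be simulated by merges of cells. That framework has no tgds and uses a different notion of solution. Our proofs invoke none of the results mentioned in this section.

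## 7 Conclusions and Future Work

Once assignments and homomorphisms are seen as morphisms between tables of sets, a terminating entity-resolution chase is universal for a simple reason. A tgd step adds facts whose images every solution must provide, and an egd step unites only cells whose images already have the same content.

Theorem 2 concerns finite chases only. FKLPS ask how to define the result of an infinite chase so that it is a universal solution, and we do not settle this question. Since a cell can be followed while its content grows, morphisms may be a convenient language in which to study it.

## References

Beeri, C., and Vardi, M. Y. 1984. A proof procedure for data dependencies. *Journal of the ACM* 31(4):718–741.

Bertossi, L.; Kolahi, S.; and Lakshmanan, L. V. S. 2013. Data cleaning and query answering with matching dependencies and matching functions. *Theory of Computing Systems* 52(3):441–482.

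Bienvenu, M.; Cima, G.; Gutiérrez-Basulto, V.; and Ibáñez-García, Y. 2023. Combining global and local merges in logic-based entity resolution. arXiv:2305.16926.

Chandra, A. K., and Merlin, P. M. 1977. Optimal implementation of conjunctive queries in relational data bases. In *Proc. STOC*, 77–90.

Fagin, R.; Kolaitis, P. G.; Lembo, D.; Popa, L.; and Scafoglieri, F. 2023. A framework for combining entity resolution and query answering in knowledge bases. In *Proc. KR*, 229–239. Our references to its wording and numbering follow arXiv:2303.07469.

Fagin, R.; Kolaitis, P. G.; Miller, R. J.; and Popa, L. 2005. Data exchange: semantics and query answering. *Theoretical Computer Science* 336(1):89–124.

Geerts, F.; Mecca, G.; Papotti, P.; and Santoro, D. 2013. The LLUNATIC data-cleaning framework. *Proceedings of the VLDB Endowment* 6(9).

Meyers, J.; Spivak, D. I.; and Wisnesky, R. 2022. Fast left Kan extensions using the chase. arXiv:2205.02425.

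Scafoglieri, F. 2026. Entity resolution in ontology-based data access. arXiv:2612.23301.

Spivak, D. I. 2012. Database queries and constraints via lifting problems. arXiv:1202.2591.

## Appendix: Two Clauses of the Original Definitions

Two clauses of FKLPS can be read differently from Definitions 1 and 4. The representative rules in their proofs do not distinguish the readings. We show that Theorem 2 is false under either alternative.

**Repeated values.** Taken literally, Definition 3 of FKLPS assigns one set to each value, so that all occurrences of a value in a conjunction must receive the same set. This agrees with our Definition 1 whenever no value occurs twice in the conjunction. To see the difficulty when one does, take

$$\mathbf D=\{P(\mathbf e,1),\,Q(\mathbf e,1)\},\qquad P(x,1)\wedge Q(x,1)\to R(x).$$

The chase adds $R(\{\mathbf e\})$ and stops. Let $n$ be a value-null. Under the literal reading, the instance $\{P(\{\mathbf e\},\{1\}),\,Q(\{\mathbf e\},\{1,n\})\}$ admits no assignment from the body, so it is a solution. It has no $R$-fact, and hence the result of the chase is not universal.

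**The value-egd step.** Definition 11 of FKLPS replaces the sets assigned to $y$ and $z$ within the image of the body. We make this replacement at the occurrences of $y$ and $z$. Suppose that it were also made in other cells of the matched facts that happen to have the same content. Take

$$\mathbf D=\{P(1,1,2)\},\qquad P(x,y,z)\to y=z.$$

The chase would then stop with $\{P(\{1,2\},\{1,2\},\{1,2\})\}$, which has no homomorphism to the solution $\{P(\{1\},\{1,2\},\{1,2\})\}$.

Finally, when several body atoms of a value-egd match the same fact, one might prefer to rewrite a separate copy of that fact for each atom. The proof of Theorem 2 covers this variant too: each copy dominates the old fact, and (1) holds when each copy keeps the old fact's image.
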